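\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{braket}
\usepackage{bm}
\usepackage{hyperref}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\bigO}{\mathcal O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal learning of Wigner functions without a photon-number cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Displaced parity measurements sample the Wigner function of a bosonic state one point at a time. Tang et al.\ considered single-mode states with at most $s^2$ nonzero matrix entries among the first $d$ Fock levels. They proved that $\bigO(s^4\epsilon^{-2}\log(d/\delta))$ points, drawn from any distribution, suffice to predict the Wigner function with mean-squared error $\epsilon$ and confidence $1-\delta$. Here we show that the optimal number is $\Theta(\epsilon^{-1}\log(s/\delta))$, which is logarithmic in the sparsity and independent of the cutoff. This follows from a result that assumes neither sparsity nor finite energy: for $m$-mode states whose relative entropy of coherence in the Fock basis is at most $C$, the optimal number of points is $\Theta((m+C+\log(1/\delta))/\epsilon)$. For $C\ge m$ and constant confidence, we also determine the optimal tradeoff between the number of points and the number of shots per point. Superpositions of $s$ coherent states of amplitude at most $R$ can be learned from $\bigO(\epsilon^{-1}\log((R+s)/\delta))$ points, with no separation condition. The main ingredient is a dimension-free bound on random sums of displaced parity operators.
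\end{abstract}

\maketitle

\section{Introduction}

The Wigner function of a continuous-variable (CV) system can be measured at any phase-space point by displacing the state and reading out its photon-number parity~\cite{LD}. A scan that resolves an arbitrary state on $d$ Fock levels requires on the order of $d^2$ points. Tang et al.~\cite{Tang} proposed to replace the scan by a probably approximately correct (\textsf{PAC}) learning problem, in which a surrogate is fitted at random points and must predict the Wigner function at a new point from the same distribution.

Their main theorem concerns states with at most $s^2$ nonzero Fock-basis entries. It shows that Lasso regression reaches mean-squared error $\epsilon$ from $\bigO(s^4\epsilon^{-2}\log(d/\delta))$ points. Their second theorem treats superpositions of $s$ coherent states with amplitudes at most $R$ and pairwise distances at least $\Delta$. It gives $\tilde{\bigO}(s^4\kappa^{-4}\epsilon^{-2}\log(R/\delta))$ points, where $\kappa=1-(s-1)e^{-\Delta^2/2}$ must be positive. General methods for learning quantum states~\cite{Aaronson,TRW,ACHKN} need no sparsity, but they also pay a factor $\log d$. None of these bounds stays finite as the cutoff is removed, even for a single Fock state. This leads to the question: \textit{Which property of a CV state sets the number of points needed to learn its Wigner function?}

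Here we show that the relative entropy of coherence in the Fock basis gives a tight answer. Apart from the number of modes, it is the only property of the state that enters our bound. Table~\ref{tab} summarizes the consequences. For sparse Fock support, we remove the cutoff, reduce $s^4$ to $\log s$, and reduce $\epsilon^{-2}$ to $\epsilon^{-1}$. We prove that the resulting bound is optimal up to a constant factor. The result holds for any number of modes, a case left open in Ref.~\cite{Tang}.

\begin{table}[h]
\caption{Number of phase-space points for mean-squared error $\epsilon$ with confidence $1-\delta$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lll}
States & Tang et al.~\cite{Tang} & This work\\
\hline
One mode, $s^2$-sparse in the Fock basis & $\bigO(s^4\epsilon^{-2}\log(d/\delta))$ & $\Theta(\epsilon^{-1}\log(s/\delta))$\\
One mode, $s$ coherent components & $\tilde{\bigO}(s^4\kappa^{-4}\epsilon^{-2}\log(R/\delta))$ & $\bigO(\epsilon^{-1}\log((R+s)/\delta))$\\
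$m$ modes, coherence at most $C$ & not covered & $\Theta(\epsilon^{-1}(m+C+\log(1/\delta)))$
\end{tabular}
\end{ruledtabular}
\end{table}

Sec.~\ref{sec:wigner} introduces Wigner functions and coherence, and Sec.~\ref{sec:overview} defines the learning problem. Sec.~\ref{sec:model} presents the learning model, its guarantee, and the lower bounds. Sec.~\ref{sec:disc} discusses their scope, and Sec.~\ref{sec:concl} concludes. Related works and all proofs are in the Appendix.

\section{Wigner functions and Fock-basis coherence}
\label{sec:wigner}

Consider $m$ modes with Fock basis $\{\ket{\bm n}:\bm n\in\mathbb Z_{\ge0}^m\}$. For $\alpha\in\mathbb C^m$, let $D(\alpha)=\exp\sum_j(\alpha_j\hat a_j^\dagger-\alpha_j^*\hat a_j)$, and let $\Pi=(-1)^{\hat n_1+\dots+\hat n_m}$ be the total parity. We write
\begin{equation}
\Pi_\alpha:=D(\alpha)\Pi D(-\alpha)=D(2\alpha)\Pi,\qquad W_\rho(\alpha):=\tr(\rho\,\Pi_\alpha)\in[-1,1].
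\end{equation}
The conventional Wigner function is $(2/\pi)^mW_\rho$. Dropping the prefactor only strengthens our upper bounds, and for one mode it changes squared errors by a constant. We use two standard identities,
\begin{equation}\label{eq:algebra}
\Pi_\alpha\Pi_{\alpha'}=D(2\alpha)D(-2\alpha'),\qquad
\braket{\bm n|D(\beta)|\bm n}=\prod_{j=1}^m\ell_{n_j}(|\beta_j|^2),
\end{equation}
where $\ell_n(x):=e^{-x/2}L_n(x)$ and $L_n$ is the Laguerre polynomial. In particular, $|\ell_n(x)|\le1$ for $x\ge0$.

Let $S(\rho\|\tau)$ be the quantum relative entropy, with natural logarithms. The relative entropy of coherence~\cite{BCP} and the associated class of states are
\begin{equation}
\mathcal C(\rho):=\inf_{\tau\ \text{Fock-diagonal state}}S(\rho\|\tau),\qquad
\mathcal S_C:=\{\rho:\mathcal C(\rho)\le C\}.
\end{equation}
The class $\mathcal S_C$ is convex because relative entropy is jointly convex. It imposes no energy constraint, since $\mathcal S_0$ already contains every mixture of Fock states. Following Ref.~\cite{Tang}, we call $\rho$ \emph{$s^2$-sparse} if at most $s^2$ of its Fock-basis entries are nonzero.

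\section{An overview of the learning problem}
\label{sec:overview}

The dataset $\mathcal T=\{(\alpha_i,y_i)\}_{i=1}^{\N}$ consists of independent copies of a pair $(\alpha,y)$. The point $\alpha$ follows an arbitrary, unknown distribution $\mathbb D$ on $\mathbb C^m$. The label $y\in[-1,1]$ estimates $W_\rho(\alpha)$, with variance and bias satisfying
\begin{equation}\label{eq:labels}
\E\bigl(y-\E[y|\alpha]\bigr)^2\le v,\qquad \E\bigl(\E[y|\alpha]-W_\rho(\alpha)\bigr)^2\le b^2 .
\end{equation}
In the measurement model of Ref.~\cite{Tang}, each label is the average of $M$ parity outcomes. Then $b=0$ and $v=1/M$, and the experiment uses $\N M$ copies of $\rho$.

The empirical and expected risks of a surrogate $\widehat W$ are
\begin{equation}
\widehat{\mathsf R}_{\mathcal T}(\widehat W):=\frac1{|\mathcal T|}\sum_{(\alpha_i,y_i)\in\mathcal T}|\widehat W(\alpha_i)-y_i|^2,\qquad
\mathsf R(\widehat W):=\E_{\alpha\sim\mathbb D}|\widehat W(\alpha)-W_\rho(\alpha)|^2 .
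\end{equation}
A model \emph{$(\epsilon,\delta)$-learns} a class of states if, for every $\rho$ in the class and every $\mathbb D$, it achieves $\mathsf R(\widehat W)\le\epsilon$ with probability at least $1-\delta$. All implied constants below are absolute.

\section{Implementation of an optimal learning model}
\label{sec:model}

\subsection{Learning Wigner functions with bounded coherence}

The model fits states in $\mathcal S_C$ to overlapping parts of the dataset and mixes the results. The use of overlapping parts is adapted from Hanneke's \textsf{PAC} learner~\cite{Hanneke}.

Let $K:=28(C+m\log A+\log2)$, where $A\ge1$ is the absolute constant of Lemma~\ref{lem:maximal}. Let $L\ge0$ be the smallest integer with $(\N/6)(2/3)^L<1$. For $0\le k<L$, set
\begin{equation}\label{eq:params}
n_k:=\Bigl\lfloor\frac{\N}{6}\Bigl(\frac23\Bigr)^k\Bigr\rfloor,\quad
u_k:=\log\frac1\delta+2k+3,\quad
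t_k:=\frac{K+u_k}{n_k},\quad
r_k^2:=t_k+\sqrt{vt_k}+b^2 .
\end{equation}
Since $2\sum_kn_k\le\N$, we can cut disjoint blocks $\mathcal T_{k,0}$ and $\mathcal T_{k,1}$ of size $n_k$ from the dataset, for all $k<L$. Each block defines a convex set of approximate least-squares fits,
\begin{equation}\label{eq:V}
V_{k,j}:=\Bigl\{\rho'\in\mathcal S_C:\ \widehat{\mathsf R}_{\mathcal T_{k,j}}(W_{\rho'})<\inf_{\rho''\in\mathcal S_C}\widehat{\mathsf R}_{\mathcal T_{k,j}}(W_{\rho''})+47r_k^2\Bigr\}.
\end{equation}
Fix a sequence in $\mathcal S_C$ that is dense in trace norm. For $z=(z_0,\dots,z_{L-1})\in\{0,1\}^L$, let $\rho_z$ be the first term of the sequence that lies in $\bigcap_{k<L}V_{k,z_k}$. If there is none, take the first term of the sequence. The model returns
\begin{equation}\label{eq:model}
\widehat\rho:=2^{-L}\sum_{z\in\{0,1\}^L}\rho_z\in\mathcal S_C,\qquad \widehat W:=W_{\widehat\rho}.
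\end{equation}
The surrogate is thus the Wigner function of a physical state. Its guarantee is proved in Sec.~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $m\ge1$, $C\ge0$ and $0<\delta\le1/2$, and put $\Lambda:=m+C+\log(1/\delta)$. For every $\rho\in\mathcal S_C$, every distribution $\mathbb D$, and labels satisfying Eq.~\eqref{eq:labels}, the model in Eq.~\eqref{eq:model} achieves
\begin{equation}\label{eq:main}
\mathsf R(\widehat W)=\bigO\left(\frac{\Lambda}{\N}+\sqrt{\frac{v\Lambda}{\N}}+b^2\right)
\end{equation}
with probability at least $1-\delta$. In particular, for $0<\epsilon\le1$ and $M$ shots per point, it $(\epsilon,\delta)$-learns $\mathcal S_C$ from
\begin{equation}\label{eq:tradeoff}
\N=\bigO\left(\frac{\Lambda}{\epsilon}+\frac{\Lambda}{M\epsilon^2}\right)
\end{equation}
points.
\end{theorem}

Tang et al.\ assume that each label is accurate to $\bigO(\sqrt\epsilon)$ except with probability $\delta/\N$. For $\N\ge1/\epsilon$, this gives $v=\bigO(\epsilon)$. Under their assumption, therefore, $\N=\bigO(\Lambda/\epsilon)$ shot-averaged labels give $\mathsf R(\widehat W)\le\epsilon$. Biased labels of the same accuracy give $\mathsf R(\widehat W)=\bigO(\epsilon)$.

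In the two corollaries below, $0<\epsilon\le1$, $0<\delta\le1/2$, and the labels are unbiased with $v=\bigO(\epsilon)$. For example, one may take $M=\lceil1/\epsilon\rceil$. The proofs are in Sec.~\ref{app:cor}.

\subsubsection{Sparse states in the Fock basis}

An $s^2$-sparse state has coherence at most $\log s$, wherever its nonzero entries lie.

\begin{corollary}\label{cor:fock}
Single-mode $s^2$-sparse states, with no photon-number cutoff, can be $(\epsilon,\delta)$-learned from
\begin{equation}
\N=\bigO\left(\frac1\epsilon\log\frac s\delta\right)
\end{equation}
points. For $m$ modes, $\bigO(\epsilon^{-1}(m+\log(s/\delta)))$ points suffice. Both bounds hold for the larger class of states with $\sum_{\bm n,\bm n'}|\rho_{\bm n\bm n'}|\le s$.
\end{corollary}

With $M=\lceil1/\epsilon\rceil$, the single-mode protocol uses $\bigO(\epsilon^{-2}\log(s/\delta))$ copies in total. The corresponding bound in Ref.~\cite{Tang} is $\tilde{\bigO}(s^4\epsilon^{-3}\log d)$ at constant $\delta$.

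\subsubsection{Superpositions of coherent states and states of bounded energy}

Coherence grows at most logarithmically with energy. We also show that a superposition of few coherent states has bounded energy, even when its components nearly cancel.

\begin{corollary}\label{cor:coh}
Single-mode states, pure or mixed, supported on the span of $s$ unknown coherent states of amplitude at most $R$ can be $(\epsilon,\delta)$-learned from
\begin{equation}
\N=\bigO\left(\frac1\epsilon\log\frac{R+s}{\delta}\right)
\end{equation}
points, with no condition on the separation of the amplitudes. For $m$-mode states with total mean photon number at most $mE$, it suffices to take $\N=\bigO(\epsilon^{-1}(m\log(2+E)+\log(1/\delta)))$.
\end{corollary}

The second statement covers finite-energy Gottesman--Kitaev--Preskill states, which Ref.~\cite{Tang} treats numerically.

\subsection{Lower bounds for arbitrary learning models}

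The following bounds apply to models that may be randomized, may know $\mathbb D$, and may output any function. They are proved in Sec.~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $\epsilon_0,R_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $\delta\le1/3$ and integers $s\ge1$.
\begin{enumerate}
\item[(a)] Even with exact labels, $(\epsilon,\delta)$-learning the $s^2$-sparse states on $m$ modes requires $\N=\Omega(\epsilon^{-1}(m+\log(s/\delta)))$. This holds for every cutoff $d\ge\max\{s,3\}$ per mode. Learning $\mathcal S_C$ requires $\N=\Omega(\Lambda/\epsilon)$.
\item[(b)] With $M$ shots per point, learning $\mathcal S_C$ for $C\ge1$ requires $\N M=\Omega(C/\epsilon^2)$. Learning the $s^2$-sparse states for $d\ge s\ge\epsilon^{-8}$ requires $\N M=\Omega(\epsilon^{-2}\log s)$.
\item[(c)] With $M$ shots per point, learning the even cat states of amplitude at most $R$, where $R\ge R_0$, requires $\N=\Omega\bigl(\log R/(\epsilon\log(M+1))\bigr)$.
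\end{enumerate}
\end{theorem}

Part (a) shows that Corollary~\ref{cor:fock} and the bound $\bigO(\Lambda/\epsilon)$ are optimal in all parameters at once. For $C\ge m$ and constant $\delta$, parts (a) and (b) show that Eq.~\eqref{eq:tradeoff} is optimal for every $M$.

\section{Discussions}
\label{sec:disc}

\textit{Binomial code states and cat states.}
The factors $\log d$ and $\log R$ in Ref.~\cite{Tang} behave differently. The first can be removed: the cost of learning a binomial code state is bounded independently of the spacing of its Fock components. The second is necessary at fixed $\epsilon$ and $M$, already for two coherent components, because the frequency of the interference fringes can encode $\Omega(\log R)$ bits.

\textit{Prediction and fidelity.}
As in Ref.~\cite{Tang}, the guarantee concerns prediction under $\mathbb D$. It does not imply that $\widehat\rho$ has high fidelity with $\rho$, and no cutoff-free fidelity guarantee is possible with these measurements. Xu~\cite{Xu} showed that estimating the fidelity of a dephased state to $(\ket0+\ket n)/\sqrt2$ at fixed precision takes $\Theta(\sqrt n)$ displaced parity shots.

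\textit{Computation and shot count.}
Our results concern sample complexity, and we give no running-time bound for selecting the states $\rho_z$. The Lasso of Ref.~\cite{Tang} runs in time polynomial in $d$. For sparse states, we prove that the total number of copies is optimal only when $s\ge\epsilon^{-8}$ and $\delta$ is constant. The number of points is optimal for every $s$.

\section{Conclusions}
\label{sec:concl}

We have determined, up to constant factors, how many phase-space points are needed to learn the Wigner functions of sparse states and of states with bounded Fock-basis coherence. The answer is linear in the coherence and in the number of modes, and it involves no cutoff. It remains open whether the same rate can be reached in time independent of the cutoff, and what the optimal number of copies is for very sparse states.

\section{Appendix}

Sec.~\ref{app:related} reviews related works. Sec.~\ref{app:upper} proves Theorem~\ref{thm:upper} through a bound on the Rademacher complexity of $\mathcal S_C$. Sec.~\ref{app:cor} derives the corollaries, and Sec.~\ref{app:lower} proves Theorem~\ref{thm:lower}.

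\subsection{Related works}
\label{app:related}

The learning problem and the two sparse classes are due to Tang et al.~\cite{Tang}. For arbitrary two-outcome measurements in dimension $d$, Aaronson~\cite{Aaronson} proved that $\bigO(\log d)$ examples suffice at fixed accuracy, and Ref.~\cite{ACHKN} gave an online version. With exact labels, the matrix exponentiated gradient method~\cite{TRW} yields expected risk $\bigO(S(\rho\|\tau)/\N)$ for a reference state $\tau$ chosen in advance. The rate $\epsilon^{-1}\log d$ at a finite cutoff is therefore already implied by earlier work.

No fixed $\tau$, however, is within bounded relative entropy of all Fock states. The new step here is Proposition~\ref{prop:rad}. It shows that for displaced parity, the reference state can be optimized over all Fock-diagonal states at an additive cost of $\bigO(m)$. This fails for general measurements, since diagonal observables can read off every binary digit of the photon number.

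The remaining tools have precedents. Rates of the form of Eq.~\eqref{eq:main}, with additional logarithmic factors, follow from Rademacher bounds by the work of Srebro, Sridharan and Tewari~\cite{SST}. To avoid these factors, we test the errors of one fit on data used by another. This idea comes from optimal \textsf{PAC} classification~\cite{Simon,Hanneke}; see also Ref.~\cite{RZ}. Lemma~\ref{lem:maximal} is a chaining argument in the style of Kolmogorov and M\'oricz~\cite{Moricz}. The lower bounds use the rare-point construction of Ref.~\cite{EHKV} and Fano's inequality.

Compressed sensing from Wigner data was studied in Ref.~\cite{Ohliger}, and energy-constrained tomography in Ref.~\cite{Mele}. Tomography of sparse qubit states was studied in Refs.~\cite{Sen,LJS}. These works recover the state itself from measurements designed for that purpose, whereas here the distribution of measurements is arbitrary.

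\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Throughout, $\sigma_1,\dots,\sigma_N$ are independent uniform signs. For a function $X$ of these signs with values in a normed space, write $\|X\|_{14}:=(\E\|X\|^{14})^{1/14}$.

\subsubsection{Lemmas for Proposition~\ref{prop:rad}}

We use two published estimates.

\begin{lemma}[Ref.~\cite{Thangavelu}, Lemma 1.5.3]\label{lem:laguerre}
There are absolute constants $c,c'>0$ such that, for all $n\ge0$ and $\nu=4n+2$,
\begin{equation}
|\ell_n(x)|\le c\begin{cases}
(\nu x)^{-1/4}, & 1/\nu\le x\le\nu/2,\\
\nu^{-1/4}(\nu^{1/3}+|\nu-x|)^{-1/4}, & \nu/2\le x\le3\nu/2,\\
e^{-c'x}, & x\ge3\nu/2 .
\end{cases}
\end{equation}
\end{lemma}

\begin{lemma}[Hypercontractivity~\cite{Bonami}]\label{lem:bonami}
Let $\sigma_U:=\prod_{i\in U}\sigma_i$ for $U\subseteq\{1,\dots,N\}$. For all complex numbers $x_U$,
\begin{equation}
\Bigl\|\sum_Ux_U\sigma_U\Bigr\|_{14}^2\le\sum_U13^{|U|}|x_U|^2 .
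\end{equation}
\end{lemma}

The complex case follows from the real one because $\|X\|_{14}^2\le\|\Re X\|_{14}^2+\|\Im X\|_{14}^2$.

We first bound the oscillation of $\ell_n(x)$ in $n$ by the increments of a bounded monotone function.

\begin{lemma}\label{lem:holder}
Let $F_n(x):=nx/(1+nx)$. There is an absolute constant $A_0$ such that, for all $x\ge0$ and $n\ge n'\ge0$,
\begin{equation}
|\ell_n(x)-\ell_{n'}(x)|^{13}\le A_0^{13}\bigl(F_n(x)-F_{n'}(x)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
In each range of Lemma~\ref{lem:laguerre}, the bound is $\bigO((\nu x)^{-1/6})$. In the first range this holds because $\nu x\ge1$. In the second, the bound is at most $c\nu^{-1/3}$ and $x\le3\nu/2$. In the third, it is $\bigO(x^{-1/3})$ and $\nu\le x$. Together with $|\ell_n|\le1$, this gives an absolute constant $c_0$ with
\begin{equation}\label{eq:decay}
|\ell_n(x)|\le c_0(1+nx)^{-1/6}.
\end{equation}
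The Laguerre identity $(n+1)(L_n-L_{n+1})=xL_n^{(1)}=x\sum_{j=0}^nL_j$ gives
\begin{equation}\label{eq:lip}
|\ell_{n+1}(x)-\ell_n(x)|\le x .
\end{equation}
Put $p=(n-n')x$, $q=1+n'x$ and $h=|\ell_n(x)-\ell_{n'}(x)|$. Equation~\eqref{eq:lip} and $|\ell_n|\le1$ give $h\le2\min\{p,1\}$, while Eq.~\eqref{eq:decay} gives $h\le2c_0q^{-1/6}$. Hence $h^{13}\le2(2c_0)^{12}\min\{p,1\}/q^2$. The claim follows because
\begin{equation}
F_n(x)-F_{n'}(x)=\frac{p}{q(q+p)}\ge\frac{p}{q^2(1+p)}\ge\frac{\min\{p,1\}}{2q^2}.
\end{equation}
\end{proof}

Next we show that maximizing over the photon number of one mode costs only a constant factor. Let $\mu$ be a probability distribution on a countable index set. Let $(Y_\omega)$ be functions of the signs with values in a finite-dimensional complex normed space, such that $\sum_\omega\max_\sigma\|Y_\omega\|<\infty$. For $G>0$, call this family \emph{$G$-controlled} if every bounded complex family $(c_\omega)$ satisfies
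\begin{equation}\label{eq:control}
\Bigl\|\sum_\omega c_\omega Y_\omega\Bigr\|_{14}\le G\Bigl(\sum_\omega\mu_\omega|c_\omega|^{13}\Bigr)^{1/13}.
\end{equation}

\begin{lemma}\label{lem:maximal}
There is an absolute constant $A\ge1$ with the following property. Let $(Y_\omega)$ be $G$-controlled, let $x_\omega\ge0$ be arbitrary numbers, and let $d\ge1$. Then the family of tuples
\begin{equation}
Y'_\omega:=\bigl(\ell_n(x_\omega)Y_\omega\bigr)_{0\le n<d},
\end{equation}
normed by the largest norm of a component, is $AG$-controlled.
\end{lemma}

\begin{proof}
Fix $(c_\omega)$ and put $X_n:=\sum_\omega c_\omega\ell_n(x_\omega)Y_\omega$. We must bound $\max_{n<d}\|X_n\|$. If $\sum_\omega\mu_\omega|c_\omega|^{13}=0$, every $X_n$ vanishes by Eq.~\eqref{eq:control}. Otherwise, rescale so that this sum and $G$ both equal one. Define
\begin{equation}
\theta_n:=\sum_\omega\mu_\omega|c_\omega|^{13}F_n(x_\omega)\in[0,1).
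\end{equation}
Equation~\eqref{eq:control} and Lemma~\ref{lem:holder} give
\begin{equation}\label{eq:increments}
\|X_0\|_{14}\le1,\qquad\|X_n-X_{n'}\|_{14}\le A_0|\theta_n-\theta_{n'}|^{1/13}.
\end{equation}

For $j\ge0$, let $\pi_j(n)$ be the smallest $n'$ such that $\theta_{n'}$ and $\theta_n$ lie in the same interval $[i2^{-j},(i+1)2^{-j})$, $i\in\mathbb Z$. Then $\pi_0(n)=0$. For large $j$, we have $\theta_{\pi_j(n)}=\theta_n$ for all $n<d$, and so $X_{\pi_j(n)}=X_n$ by Eq.~\eqref{eq:increments}. Thus
\begin{equation}
X_n=X_0+\sum_{j\ge1}\bigl(X_{\pi_j(n)}-X_{\pi_{j-1}(n)}\bigr).
\end{equation}
As $n$ varies, the pair $(\pi_j(n),\pi_{j-1}(n))$ takes at most $2^j$ values. Each corresponding increment has $\|\cdot\|_{14}$ norm at most $A_02^{(1-j)/13}$. Bounding a maximum of fourteenth powers by their sum, we obtain
\begin{equation}
\Bigl\|\max_{n<d}\|X_n\|\Bigr\|_{14}\le1+A_0\sum_{j\ge1}2^{j/14}\,2^{(1-j)/13}=:A<\infty .
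\end{equation}
\end{proof}

\subsubsection{Proposition~\ref{prop:rad}: Rademacher complexity without a cutoff}

\begin{proposition}\label{prop:rad}
For every $N$, all points $\alpha_1,\dots,\alpha_N\in\mathbb C^m$, and all $a\in\mathbb R^N$,
\begin{equation}
\E\sup_{\rho\in\mathcal S_C}\sum_{i=1}^N\sigma_ia_iW_\rho(\alpha_i)\le\sqrt K\,\|a\|_2,\qquad K=28(C+m\log A+\log2).
\end{equation}
\end{proposition}

\begin{proof}
By symmetry, assume $a_i\ge0$. Let $H:=\sum_i\sigma_ia_i\Pi_{\alpha_i}$, a bounded self-adjoint operator. For any states $\rho$ and $\tau$,
\begin{equation}
\tr(\rho H)\le S(\rho\|\tau)+\log\tr(\tau e^H).
\end{equation}
This is the classical Gibbs variational inequality for the outcome distributions of a measurement of $H$, combined with the fact that measurement does not increase relative entropy. Taking $\tau$ Fock-diagonal and using $e^H\le2\cosh H$ gives
\begin{equation}\label{eq:gibbs}
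\sup_{\rho\in\mathcal S_C}\tr(\rho H)\le C+\log2+\log\sup_{\bm n}\braket{\bm n|\cosh H|\bm n}.
\end{equation}
We will prove that
\begin{equation}\label{eq:key}
\E\sup_{\bm n}\braket{\bm n|\cosh H|\bm n}\le A^me^{7\|a\|_2^2}.
\end{equation}

For a word $\omega=(i_1,\dots,i_k)$ over $\{1,\dots,N\}$, including the empty word, let $\lambda_\omega:=a_{i_1}\cdots a_{i_k}/k!$. Let $U(\omega)$ be the set of letters that occur an odd number of times, and put $Y_\omega:=\lambda_\omega\sigma_{U(\omega)}$. Since $\sum_\omega\lambda_\omega=e^{\|a\|_1}$, the series below converge absolutely.

If $k$ is even, Eq.~\eqref{eq:algebra} shows that $\Pi_{\alpha_{i_1}}\cdots\Pi_{\alpha_{i_k}}=\zeta_\omega D(\beta_\omega)$ for some phase $\zeta_\omega$ and some $\beta_\omega\in\mathbb C^m$. Neither depends on the signs. If $k$ is odd, set $\zeta_\omega=0$ and $\beta_\omega=0$. Expanding the hyperbolic cosine gives
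\begin{equation}\label{eq:words}
\braket{\bm n|\cosh H|\bm n}=\sum_\omega\zeta_\omega Y_\omega\prod_{j=1}^m\ell_{n_j}(|\beta_{\omega,j}|^2).
\end{equation}

We now show that $(Y_\omega)$ is controlled. Let $\Gamma_U:=\sum_{\omega:U(\omega)=U}\lambda_\omega$. Comparing coefficients in
\begin{equation}
\sum_U\Gamma_U\sigma_U=e^{\sum_i\sigma_ia_i}=\prod_i(\cosh a_i+\sigma_i\sinh a_i)
\end{equation}
gives $\Gamma_U=\prod_{i\in U}\sinh a_i\prod_{i\notin U}\cosh a_i$. Therefore
\begin{equation}
G^2:=\sum_U13^{|U|}\Gamma_U^2=\prod_i(1+14\sinh^2a_i)\le\prod_i\cosh^{28}a_i\le e^{14\|a\|_2^2}.
\end{equation}
The weights $\mu_\omega:=13^{|U(\omega)|}\Gamma_{U(\omega)}\lambda_\omega/G^2$ sum to one. By Lemma~\ref{lem:bonami}, the Cauchy--Schwarz inequality, and Jensen's inequality, in this order,
\begin{equation}
\Bigl\|\sum_\omega c_\omega Y_\omega\Bigr\|_{14}^2
\le\sum_U13^{|U|}\Bigl|\sum_{\omega:U(\omega)=U}\lambda_\omega c_\omega\Bigr|^2
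\le G^2\sum_\omega\mu_\omega|c_\omega|^2
\le G^2\Bigl(\sum_\omega\mu_\omega|c_\omega|^{13}\Bigr)^{2/13}.
\end{equation}
So $(Y_\omega)$ is $G$-controlled.

Apply Lemma~\ref{lem:maximal} once for each mode $j$, with $x_\omega=|\beta_{\omega,j}|^2$. The resulting family is $A^mG$-controlled. Choosing $c_\omega=\zeta_\omega$ and using Eq.~\eqref{eq:words} yields
\begin{equation}
\Bigl\|\max_{\bm n\in\{0,\dots,d-1\}^m}\braket{\bm n|\cosh H|\bm n}\Bigr\|_{14}\le A^mG
\end{equation}
for every $d$. Monotone convergence as $d\to\infty$ proves Eq.~\eqref{eq:key}.

By Eqs.~\eqref{eq:gibbs} and~\eqref{eq:key} and Jensen's inequality, $\E\sup_{\rho\in\mathcal S_C}\tr(\rho H)\le K/28+7\|a\|_2^2$. Replace $a$ by $\eta a$ and divide by $\eta>0$. The resulting bound $K/(28\eta)+7\eta\|a\|_2^2$ has infimum $\sqrt K\|a\|_2$.
\end{proof}

\subsubsection{From Rademacher complexity to the expected risk}

We use Talagrand's concentration inequality in the following form.

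\begin{lemma}[Ref.~\cite{BBM}, Theorem 2.1]\label{lem:talagrand}
Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Let $\mathcal F$ be a countable class of functions with values in an interval of length $B$, such that $\operatorname{Var}f(Z)\le\varsigma^2$ for all $f\in\mathcal F$. For either choice of sign and any $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}
\sup_{f\in\mathcal F}\pm\Bigl(\E f(Z)-\frac1n\sum_if(Z_i)\Bigr)\le\frac4n\,\E\sup_{f\in\mathcal F}\sum_i\sigma_if(Z_i)+\varsigma\sqrt{\frac{2u}n}+\frac{4Bu}{3n}.
\end{equation}
\end{lemma}

The lemma applies to the classes below because they depend continuously on a state in the separable set $\mathcal S_C$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb D)$. A subscript $\mathcal B$ denotes their empirical versions on a block $\mathcal B$. For $\rho'\in\mathcal S_C$, put $g_{\rho'}:=W_{\rho'}-W_\rho$, so that $|g_{\rho'}|\le2$.

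\begin{lemma}\label{lem:block}
Let $\mathcal B=\mathcal T_{k,j}$, and let $n,u,t,r$ be the parameters of Eq.~\eqref{eq:params} at level $k$.
\begin{enumerate}
\item[(i)] With probability at least $1-2e^{-u}$, we have $\rho\in V_{k,j}$, and every $\rho'\in V_{k,j}$ satisfies $\|g_{\rho'}\|_{\mathcal B}\le14r$.
\item[(ii)] Fix a measurable $w:\mathbb C^m\to[0,2]$. With probability at least $1-2e^{-u}$, every $\rho'\in\mathcal S_C$ with $\|g_{\rho'}\|_{\mathcal B}\le14r$ satisfies $\langle w,|g_{\rho'}|\rangle\le19r\|w\|+41r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be a fixed function with $|\varphi|\le2$. Lemma~\ref{lem:talagrand} for the single function $\varphi^2$ shows that, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:single}
\|\varphi\|_{\mathcal B}^2\le\|\varphi\|^2+\sqrt{8t}\,\|\varphi\|+6t\le(\|\varphi\|+\sqrt{6t})^2 .
\end{equation}
We also use the inequality $4\sqrt{K/n}+\sqrt{8u/n}\le5\sqrt t$.

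For (i), write $y=W_\rho(\alpha)+\varphi(\alpha)+\xi$, where $\xi=y-\E[y|\alpha]$ and $\|\varphi\|\le b$. The functions $\xi g_{\rho'}$ have mean zero, variance at most $4v$, and values in $[-4,4]$. Condition on the block and apply Proposition~\ref{prop:rad} with $a_i=\xi_i$. Subtracting the fixed function $W_\rho$ does not change the expectation over signs, so
\begin{equation}
\E\sup_{\rho'}\sum_i\sigma_i\xi_ig_{\rho'}(\alpha_i)\le\sqrt{Knv}.
\end{equation}
By Lemma~\ref{lem:talagrand}, $\sup_{\rho'}\langle\xi,g_{\rho'}\rangle_{\mathcal B}\le5\sqrt{vt}+11t$ with probability at least $1-e^{-u}$. When this and Eq.~\eqref{eq:single} both hold, every $\rho'\in\mathcal S_C$ satisfies
\begin{align}
\widehat{\mathsf R}_{\mathcal B}(W_{\rho'})-\widehat{\mathsf R}_{\mathcal B}(W_\rho)
&=\|g_{\rho'}\|_{\mathcal B}^2-2\langle\xi,g_{\rho'}\rangle_{\mathcal B}-2\langle\varphi,g_{\rho'}\rangle_{\mathcal B}\notag\\
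&\ge\tfrac12\|g_{\rho'}\|_{\mathcal B}^2-10\sqrt{vt}-22t-2\|\varphi\|_{\mathcal B}^2
\ge\tfrac12\|g_{\rho'}\|_{\mathcal B}^2-46r^2 .
\end{align}
By Eq.~\eqref{eq:V}, it follows that $\rho\in V_{k,j}$. It also follows that every $\rho'\in V_{k,j}$ has $\|g_{\rho'}\|_{\mathcal B}^2\le2(46+47)r^2\le(14r)^2$.

For (ii), the functions $w|g_{\rho'}|$ have values in $[0,4]$ and variance at most $4\|w\|^2$. The contraction principle~\cite{LT} states that applying a $1$-Lipschitz function to each coordinate does not increase $\E\sup_x\sum_i\sigma_ix_i$. We use it to remove the absolute value, and then apply Proposition~\ref{prop:rad} with $a_i=w(\alpha_i)$. This gives
\begin{equation}
\E\sup_{\rho'}\sum_i\sigma_iw(\alpha_i)|g_{\rho'}(\alpha_i)|\le\sqrt{Kn}\,\|w\|.
\end{equation}
By Lemma~\ref{lem:talagrand} and the Cauchy--Schwarz inequality, with probability at least $1-e^{-u}$, every $\rho'\in\mathcal S_C$ satisfies
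\begin{equation}
\langle w,|g_{\rho'}|\rangle\le\|w\|_{\mathcal B}\|g_{\rho'}\|_{\mathcal B}+5r\|w\|+6r^2 .
\end{equation}
Equation~\eqref{eq:single} gives $\|w\|_{\mathcal B}\le\|w\|+\sqrt6\,r$ with probability at least $1-e^{-u}$. The claim follows since $14\sqrt6+6\le41$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a binary string $z$ of length $k\le L$, let $w_z$ be the average of $|g_{\rho_{z'}}|$ over all $z'\in\{0,1\}^L$ that begin with $z$. Put $e_k:=\max_{|z|=k}\|w_z\|$. Then $\mathsf R(\widehat W)\le e_0^2$ and $e_L\le2$.

Let $|z|=k<L$. The function $w_{z0}$ does not depend on the block $\mathcal T_{k,1}$. After conditioning on all other blocks, we may therefore apply Lemma~\ref{lem:block}(ii) to $\mathcal T_{k,1}$ with $w=w_{z0}$. Do this for every such $z$, and apply Lemma~\ref{lem:block}(i) to every block. The total failure probability is at most
\begin{equation}
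\sum_{k\ge0}(4+2\cdot2^k)e^{-u_k}\le6e^{-3}\delta\sum_{k\ge0}(2e^{-2})^k<\delta .
\end{equation}

Suppose that no failure occurs. Each intersection $\bigcap_lV_{l,z'_l}$ is relatively open in $\mathcal S_C$ and contains $\rho$. It therefore meets the dense sequence and contains $\rho_{z'}$. In particular, every state that contributes to $w_{z1}$ belongs to $V_{k,1}$. Averaging the bound of Lemma~\ref{lem:block}(ii) over these states gives
\begin{equation}
\langle w_{z0},w_{z1}\rangle\le19r_ke_{k+1}+41r_k^2 .
\end{equation}
Since $w_z=(w_{z0}+w_{z1})/2$, we conclude that
\begin{equation}
e_k^2\le\tfrac12e_{k+1}^2+\tfrac12\bigl(19r_ke_{k+1}+41r_k^2\bigr)\le\tfrac35e_{k+1}^2+250r_k^2 .
\end{equation}
Iterating this inequality yields
\begin{equation}
\mathsf R(\widehat W)\le4(3/5)^L+250\sum_{k<L}(3/5)^kr_k^2 .
\end{equation}

By the choice of $L$, we have $(3/5)^L\le(2/3)^L<6/\N$. For $k<L$, we have $n_k\ge(\N/12)(2/3)^k$ and $K+u_k=\bigO((k+1)\Lambda)$. Hence
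\begin{equation}
r_k^2=\bigO\bigl((k+1)(3/2)^k\bigr)\cdot\Bigl(\Lambda/\N+\sqrt{v\Lambda/\N}+b^2\Bigr).
\end{equation}
The series $\sum_k(k+1)(9/10)^k$ converges, which proves Eq.~\eqref{eq:main}. Setting $v=1/M$ and $b=0$ gives Eq.~\eqref{eq:tradeoff}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:fock} and~\ref{cor:coh}}
\label{app:cor}

By Theorem~\ref{thm:upper}, it is enough to bound the coherence of each class.

\begin{proof}[Proof of Corollary~\ref{cor:fock}]
Let $q_{\bm n}:=\sum_{\bm n'}|\rho_{\bm n\bm n'}|$ and $Q:=\sum_{\bm n}q_{\bm n}$. As noted in Ref.~\cite{Tang}, an $s^2$-sparse state has $Q\le s\sqrt{\tr\rho^2}\le s$. The inequality $\mathcal C(\rho)\le\log Q$ is known~\cite{RPWL}, and we recall a proof. For every vector $\psi$,
\begin{equation}
\braket{\psi|\rho|\psi}\le\sum_{\bm n,\bm n'}|\rho_{\bm n\bm n'}|\frac{|\psi_{\bm n}|^2+|\psi_{\bm n'}|^2}2=\sum_{\bm n}q_{\bm n}|\psi_{\bm n}|^2 .
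\end{equation}
Thus $\rho\le Q\tau$ for the diagonal state $\tau$ with entries $q_{\bm n}/Q$. Hence $S(\rho\|\tau)\le\log Q\le\log s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coh}]
Suppose first that the total mean photon number is at most $mE$, with $E>0$. Let $\tau$ be the thermal state with $E$ photons per mode. Then
\begin{equation}\label{eq:energy}
\mathcal C(\rho)\le-\tr(\rho\log\tau)\le m\log(1+E)+mE\log(1+1/E)\le m\bigl(1+\log(1+E)\bigr).
\end{equation}
This proves the second statement.

Now let $\mathcal V$ be the span of at most $s$ coherent states of amplitude at most $R$. This space is invariant under $\hat a$, and the restriction $T$ of $\hat a$ to $\mathcal V$ has eigenvalues of modulus at most $R$. Its adjoint is the compression of $\hat a^\dagger$, so every unit vector $\psi\in\mathcal V$ satisfies
\begin{equation}\label{eq:hypo}
\|T^\dagger\psi\|^2\le\|\hat a^\dagger\psi\|^2=\|T\psi\|^2+1 .
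\end{equation}
Choose an orthonormal basis in which $T$ is upper triangular. Summing Eq.~\eqref{eq:hypo} over the first $k$ basis vectors gives $\sum_{i\le k<j}|T_{ij}|^2\le k$. In particular, $\sum_{j>k}|T_{kj}|^2\le k$ for each $k$. The strictly upper triangular part of $T$ therefore has Hilbert--Schmidt norm at most $s$, and $\|T\|\le R+s$. Every state supported on $\mathcal V$ thus has mean photon number at most $(R+s)^2$, and Eq.~\eqref{eq:energy} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Single-mode constructions extend to $m$ modes by placing the other modes in the vacuum and setting the other coordinates of $\alpha$ to zero.

\subsubsection{Lemmas for the lower bounds}

The even cat state $\ket{c_\beta}\propto\ket\beta+\ket{-\beta}$ has
\begin{equation}
W_{c_\beta}(\alpha)=\frac{e^{-2|\alpha-\beta|^2}+e^{-2|\alpha+\beta|^2}+2e^{-2|\alpha|^2}\cos\bigl(4\Im(\alpha^*\beta)\bigr)}{2(1+e^{-2|\beta|^2})}.
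\end{equation}
For real $t\in[0,1]$ and $|\beta|\ge1$, it follows that
\begin{equation}\label{eq:cat}
\bigl|W_{c_\beta}(t)-e^{-2t^2}\cos(4t\,\Im\beta)\bigr|\le2e^{-2(|\beta|-1)^2}.
\end{equation}
Let $\ket{c_\beta^{s}}$ be the normalized projection of $\ket{c_\beta}$ onto the first $s$ Fock levels. The cat has mean photon number $|\beta|^2\tanh|\beta|^2$, so the discarded weight is at most $|\beta|^2/s$. The trace-distance formula for pure states then gives
\begin{equation}\label{eq:trunc}
\sup_\alpha|W_{c_\beta^s}(\alpha)-W_{c_\beta}(\alpha)|\le2|\beta|/\sqrt s .
\end{equation}
Every mixture of the states $c_\beta^s$ is $s^2$-sparse. All of these states have even parity, so $W(0)=1$.

\begin{lemma}\label{lem:cats}
Let $k\ge1$ and $t_j:=(\pi/4)8^{-j}$ for $1\le j\le k$. For every $z\in\{\pm1\}^k$, the following holds.
\begin{enumerate}
\item[(i)] There is an even cat state of amplitude at most $2\cdot8^{k+1}$ with $z_jW(t_j)\ge3/4$ for all $j$.
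\item[(ii)] If $s\ge64^{k+2}$, there is a state on the first $s$ Fock levels with $W(0)=1$ and $W(t_j)=z_j/4$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\beta=\mathrm iB$ with $B=8^{k+1}+\sum_{j:z_j=-1}8^j$. Modulo $2\pi$, the angle $4t_jB=\pi8^{-j}B$ lies in $[0,\pi/7]$ if $z_j=1$, and in $[\pi,\pi+\pi/7]$ if $z_j=-1$. Since $e^{-2t_j^2}\cos(\pi/7)>0.88$ and $B\ge64$, Eq.~\eqref{eq:cat} gives (i).

For (ii), Eq.~\eqref{eq:trunc} shows that the truncated cats satisfy $z_jW(t_j)\ge1/4$. Consider their $2^k$ vectors of values $(W(t_j))_j$. For any $x\in\mathbb R^k$, the vector whose signs match those of $x$ has inner product at least $\|x\|_1/4$ with $x$. By the separating hyperplane theorem, the convex hull of these vectors contains $[-1/4,1/4]^k$. Suitable mixtures of the truncated cats therefore have the required values.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $k\ge1$, $\gamma\ge1/4$, $\epsilon\le1/160$ and $\delta\le1/3$, and fix points $\alpha_1,\dots,\alpha_k$. Suppose that, for each $z\in\{\pm1\}^k$, a class contains a state with $W(0)=1$ and $W(\alpha_j)=\gamma z_j$ for all $j$. Then $(\epsilon,\delta)$-learning the class from exact labels requires $\N=\Omega((k+\log(1/\delta))/\epsilon)$.
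\end{lemma}

\begin{proof}
Draw $z$ uniformly and set $p=80\epsilon\le1/2$. Let $\mathbb D$ put mass $p/k$ on each $\alpha_j$ and the remaining mass on the origin. Suppose that $\N p\le k/8$. By Markov's inequality, with probability at least $3/4$, at least $k/2$ of the points $\alpha_j$ are not sampled.

Given the data, the signs at those points are independent and uniform. So, with conditional probability at least $1/2$, the surrogate gets at least half of them wrong, where a zero prediction counts as positive. Each wrong sign costs an error of at least $\gamma$. Hence $\mathsf R\ge\gamma^2p/4>\epsilon$ with probability at least $3/8>\delta$. This shows that $\N>k/(8p)$ is necessary.

Next put mass $p$ on $\alpha_1$ and the remaining mass on the origin. With probability $(1-p)^{\N}/2$, the point $\alpha_1$ is not sampled and its sign is predicted wrongly. In that case $\mathsf R\ge\gamma^2p>\epsilon$. Thus $e^{-2p\N}\le(1-p)^{\N}\le2\delta$, which gives $\N=\Omega(\epsilon^{-1}\log(1/\delta))$.
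\end{proof}

For finite shot counts, we use Fano's inequality. Suppose that a class contains $J$ states whose Wigner functions have pairwise squared distances greater than $4\epsilon$ in $L^2(\mathbb D)$. An $(\epsilon,1/3)$-learner identifies a uniformly chosen one with probability at least $2/3$. The mutual information $I$ between this choice and the data therefore satisfies
\begin{equation}\label{eq:fano}
\tfrac23\log J-\log2\le I\le\N M\max\|W\|^2,
\end{equation}
where the maximum is over the $J$ states. For the upper bound, compare the data with the same points labeled by fair signs. A parity outcome of mean $W$ has relative entropy at most $W^2$ with respect to a fair sign.

We also use the Gilbert--Varshamov bound: $\{\pm1\}^k$ contains at least $e^{k/8}$ vectors at pairwise Hamming distances at least $k/4$.

\subsubsection{Proofs of the three bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
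Consider the Fock states with $\bm n\in\{0,2\}^m$. They are $1$-sparse and have $W(0)=1$. Take the point with $j$th coordinate $1/\sqrt2$ and all other coordinates zero. By Eq.~\eqref{eq:algebra}, the value there is $\ell_{n_j}(2)$, which equals $1/e$ for $n_j=0$ and $-1/e$ for $n_j=2$. Lemma~\ref{lem:rare} with $k=m$ gives $\N=\Omega((m+\log(1/\delta))/\epsilon)$.

This proves the claim for $s<64^3$. For larger $s$, Lemmas~\ref{lem:cats}(ii) and~\ref{lem:rare} with $k=\lfloor\log_{64}s\rfloor-2$ also give $\N=\Omega(\epsilon^{-1}\log s)$. Finally, $\mathcal S_C$ contains all $s^2$-sparse states for $s=\lfloor e^C\rfloor$, by the proof of Corollary~\ref{cor:fock}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We begin with $\mathcal S_C$. Put $\gamma=\sqrt{40\epsilon}<1$ and $k=\lfloor C/\gamma^2\rfloor$. Let $\mathbb D$ be uniform on points $t_1,\dots,t_k\in(0,1/4]$ that are linearly independent over $\mathbb Q$. Let $\theta$ be a uniform angle, and put $\phi_j=4Bt_j\sin\theta$. For nonzero $x\in\mathbb Z^k$,
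\begin{equation}
\E_\theta\,e^{\mathrm i\sum_jx_j\phi_j}=J_0\Bigl(4B\sum_jx_jt_j\Bigr)\longrightarrow0\qquad(B\to\infty),
\end{equation}
where $J_0$ is the Bessel function. Thus the $\phi_j$, taken modulo $2\pi$, converge in distribution to independent uniform angles.

For $z\in\{\pm1\}^k$, let $q_z(\theta)\propto\prod_j(1+\gamma z_j\cos\phi_j)$ with $\E_\theta q_z=1$, and define
\begin{equation}
\rho_z:=\E_\theta\bigl[q_z(\theta)\ket{c_{Be^{\mathrm i\theta}}}\bra{c_{Be^{\mathrm i\theta}}}\bigr].
\end{equation}
Replacing $q_z$ by $1$ gives a phase-invariant state, which is Fock-diagonal. Monotonicity of relative entropy under state preparation and Jensen's inequality give
\begin{equation}
\mathcal C(\rho_z)\le\E_\theta[q_z\log q_z]\le\log\E_\theta[q_z^2]\longrightarrow k\log(1+\gamma^2/2)\le C/2 .
\end{equation}
By Eq.~\eqref{eq:cat}, $W_{\rho_z}(t_j)\to e^{-2t_j^2}\gamma z_j/2$. For sufficiently large $B$, all $\rho_z$ therefore belong to $\mathcal S_C$ and satisfy $\gamma/3\le z_jW_{\rho_z}(t_j)\le\gamma$.

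On a Gilbert--Varshamov set, the pairwise squared distances are at least $\gamma^2/9>4\epsilon$. Equation~\eqref{eq:fano} gives $\N M\gamma^2\ge k/12-\log2$. Since $C\ge1$ and $\epsilon_0$ is small, this is $\N M=\Omega(C/\epsilon^2)$.

For sparse states, put $k=\lfloor1/(500\epsilon)\rfloor$ and $Q=\lceil s^{1/8}\rceil\ge500k$. Let $\mathbb D$ be uniform on $[0,\pi/4]$. For $x\in\{0,\dots,Q-1\}^k$, let $\rho_x$ be the uniform mixture of the states $c^s_{\mathrm iB_j}$ with $B_j=jQ+x_j$, $1\le j\le k$. Define
\begin{equation}
f_x(t):=\frac{e^{-2t^2}}k\sum_{j=1}^k\cos(4B_jt).
\end{equation}
We have $Q\le B_j\le2kQ$ and $\sqrt s\ge Q^4/16$. Equations~\eqref{eq:cat} and~\eqref{eq:trunc} therefore give
\begin{equation}
\|W_{\rho_x}-f_x\|\le\frac{64k}{Q^3}+2e^{-2(Q-1)^2}\le\frac1{20\sqrt k}.
\end{equation}
For distinct positive integers $B$, the functions $\cos(4Bt)$ are orthogonal in $L^2(\mathbb D)$, with squared norm $1/2$. Hence $\|f_x\|^2\le1/(2k)$ and $\|W_{\rho_x}\|^2\le1/k$. If $x$ and $x'$ differ in at least $k/2$ places, then
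\begin{equation}
\|f_x-f_{x'}\|^2\ge\frac{e^{-\pi^2/4}}{2k}\ge\frac1{25k},\qquad
\|W_{\rho_x}-W_{\rho_{x'}}\|^2\ge\frac1{100k}>4\epsilon .
\end{equation}
A Hamming ball of radius $k/2$ contains at most $2^kQ^{k/2}$ words. Greedy selection thus gives $J\ge(Q/4)^{k/2}$ words at pairwise distances at least $k/2$. Equation~\eqref{eq:fano} yields $\N M=\Omega(k^2\log Q)=\Omega(\epsilon^{-2}\log s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Use the cat states of Lemma~\ref{lem:cats}(i) with $k=\lfloor\log_8(R/2)\rfloor-1$, indexed by a Gilbert--Varshamov set. Let $\mathbb D$ put mass $8\epsilon/k$ on each $t_j$ and the remaining mass on the origin. The pairwise squared distances are at least $2\epsilon(3/2)^2>4\epsilon$.

The sampled points are independent of the state. A label at the origin always equals $1$, and any other label takes at most $M+1$ values. Hence $I\le8\epsilon\N\log(M+1)$. The left inequality of Eq.~\eqref{eq:fano} gives $I\ge k/12-\log2$, which is $\Omega(\log R)$ for $R\ge R_0$.
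\end{proof}

\begin{thebibliography}{99}
\bibitem{LD} L. G. Lutterbach and L. Davidovich, Method for direct measurement of the Wigner function in cavity QED and ion traps, Phys. Rev. Lett. \textbf{78}, 2547 (1997).
\bibitem{Tang} X. Tang, Y.-H. Lin, Y. Zhu, T. Xiao, Y. Du, G. Chiribella, Q. He, and Y.-D. Wu, Learning to reconstruct Wigner functions in phase space, arXiv:2607.06232 (2026).
\bibitem{Aaronson} S. Aaronson, The learnability of quantum states, Proc. R. Soc. A \textbf{463}, 3089 (2007).
\bibitem{TRW} K. Tsuda, G. R\"atsch, and M. K. Warmuth, Matrix exponentiated gradient updates for on-line learning and Bregman projection, J. Mach. Learn. Res. \textbf{6}, 995 (2005).
\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, Online learning of quantum states, arXiv:1802.09025 (2018).
\bibitem{BCP} T. Baumgratz, M. Cramer, and M. B. Plenio, Quantifying coherence, Phys. Rev. Lett. \textbf{113}, 140401 (2014).
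\bibitem{Hanneke} S. Hanneke, The optimal sample complexity of PAC learning, J. Mach. Learn. Res. \textbf{17}(38), 1 (2016).
\bibitem{Xu} J. Xu, Measurement limits and a Segal--Bargmann framework for bosonic state tomography, arXiv:2612.33396 (2026).
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, Optimistic rates for learning with a smooth loss, arXiv:1009.3896 (2010).
\bibitem{Simon} H. U. Simon, An almost optimal PAC algorithm, in \textit{Proceedings of the 28th Conference on Learning Theory} (2015).
\bibitem{RZ} D. Rawal and N. Zhivotovskiy, Majority-of-three is optimal, arXiv:2606.13614 (2026).
\bibitem{Moricz} F. M\'oricz, Moment inequalities and the strong laws of large numbers, Z. Wahrsch. Verw. Gebiete \textbf{35}, 299 (1976).
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, A general lower bound on the number of examples needed for learning, Inf. Comput. \textbf{82}, 247 (1989).
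\bibitem{Ohliger} M. Ohliger, V. Nesme, D. Gross, Y.-K. Liu, and J. Eisert, Continuous-variable quantum compressed sensing, arXiv:1111.0853 (2011).
\bibitem{Mele} F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone, and S. F. E. Oliviero, Learning quantum states of continuous variable systems, arXiv:2405.01431 (2024).
\bibitem{Sen} A. Sen, Learning sparse quantum states, arXiv:2609.12219 (2026).
\bibitem{LJS} S. Lee, L. Jiang, and K. Sharma, Learning sparse quantum states from single-qubit measurements, arXiv:2609.35648 (2026).
\bibitem{Thangavelu} S. Thangavelu, \textit{Lectures on Hermite and Laguerre Expansions} (Princeton University Press, 1993).
\bibitem{Bonami} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, Ann. Inst. Fourier \textbf{20}(2), 335 (1970).
\bibitem{BBM} P. L. Bartlett, O. Bousquet, and S. Mendelson, Local Rademacher complexities, Ann. Statist. \textbf{33}, 1497 (2005).
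\bibitem{LT} M. Ledoux and M. Talagrand, \textit{Probability in Banach Spaces} (Springer, 1991), Chap.~4.
\bibitem{RPWL} S. Rana, P. Parashar, A. Winter, and M. Lewenstein, Logarithmic coherence: Operational interpretation of $\ell_1$-norm coherence, Phys. Rev. A \textbf{96}, 052336 (2017).
\end{thebibliography}

\end{document}
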